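# The Response of SGD to its Data: What do Influence Functions Miss?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional training data attribution asks how the law of a trained model depends on the training set. Gradient-based methods presuppose that this law has a derivative. For non-convex losses this is far from clear: a single run jumps between minima as the data weights vary, and minibatch noise has no density with which to smooth the jumps. We prove that it smooths them nonetheless. For SGD with step sizes $\eta_t\sim ct^{-\alpha}$, $\frac12<\alpha<1$, the law of the trained model is *infinitely differentiable* in the data weights, and derivatives of every order commute with the limit of long training. The result covers analytic networks of any size with a generic quadratic regulariser, provided the iterates stay bounded. Under the hypotheses of the theorem, the exponent $\frac12$ cannot be lowered. The first derivative is the mean influence function plus a *switching term*, which can be larger and of the opposite sign. Unrolled differentiation contains this term in expectation, yet misses it even when averaged over $\exp(cT^{1-\alpha}/\log T)$ runs of length $T$.

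## 1 Introduction

Training data attribution (TDA) predicts how a model would change if some of its training examples were downweighted or removed. Two standard tools are influence functions (IFs) [2], which differentiate a minimiser of the loss, and unrolled differentiation [3, 4], which differentiates a training run.

**Distributional attribution.** Mlodozeniec et al. [1] argue that the object to predict is the *law* of the model over training runs. They show that, on runs converging to a local minimum, the unrolled derivative converges almost surely to the IF, up to flat directions. They infer that shifting each trained model by its IF approximately samples the retrained law.

**The open step.** This inference exchanges a derivative, an expectation and a limit in time. It leaves two questions. Does the law of the trained model have a derivative at all? If so, is the derivative given by IFs?

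**Why this is difficult.** Near a saddle, derivatives of a run grow exponentially in $\sum_t\eta_t$, and the limit of the run is discontinuous in the data weights. Existing differentiability results use strong convexity [7], contraction on average [15], or a spectral gap, typically supplied by a noise density or by uniform expansion [12, 13, 14]. None is available here. From a fixed initialisation, the law of minibatch SGD is finitely supported at every time, and changing a loss weight moves its atoms.

**Core contributions.** (1) We prove that the law of non-convex SGD is $C^\infty$ in the parameters of the loss, uniformly in training time (Section 3). The only randomness used is batch selection, whose covariance may have rank one. (2) We show that this can fail for every $\alpha<\frac12$ (Theorem 3). (3) We identify exactly what IFs omit, and show that the omission changes the order of magnitude of Wasserstein influence (Section 4.1). (4) We prove a stretched-exponential separation between averaging unrolled derivatives and retraining (Section 4.2).

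## 2 Background

**Training.** We study the recursion

$$\theta_{t+1}=\theta_t-\eta_t\,G(\theta_t,w,\xi_t),\qquad \theta_t\in\mathbb R^d. \tag{1}$$

The batches $\xi_t$ are i.i.d. on a finite set and independent of $\theta_0$, which may be deterministic. Neither law depends on the finite-dimensional parameter $w$. We assume $\mathbb E\,G(\theta,w,\xi)=\nabla\mathcal L_w(\theta)$. Fix a reference value $w_0$, and write $\mathcal L=\mathcal L_{w_0}$ and $\Sigma(\theta)=\operatorname{Cov}G(\theta,w_0,\xi)$.

The main example is weighted SGD with uniformly drawn batches $\xi$ of size $B$ and an unweighted term $\Omega$, such as a regulariser:

$$G=\nabla\Omega+\frac1B\sum_{n\in\xi}w_n\nabla\ell_n,\qquad \mathcal L_w=\Omega+\frac1N\sum_{n=1}^Nw_n\ell_n,\qquad w_0=\mathbf 1. \tag{2}$$

The parameter could equally contain labels, inputs or regularisation strengths.

**Measurements.** For a measurement $m:\mathbb R^d\to\mathbb R$, let

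$$F_T(w):=\mathbb E\,m(\theta_T(w)).$$

Mean influence [1] and datamodels [5] concern changes in $F_T$. Variance influence is obtained by also measuring $m^2$.

**Influence functions and unrolling.** To downweight the first example in (2), take $w=\mathbf 1-\varepsilon e_1$. Primes denote $\varepsilon$-derivatives at $0$. A nondegenerate minimum $\theta^*$ then moves with velocity $r_{\mathrm{IF}}(\theta^*)/N$, where $r_{\mathrm{IF}}:=(\nabla^2\mathcal L)^{-1}\nabla\ell_1$. Unrolled differentiation returns $U_T:=\nabla m(\theta_T)\cdot\theta_T'$, whose mean is $F_T'$.

## 3 The Law of SGD is Smooth

Let $\mathcal G$ be the class of functions that are Gevrey of every order $s>1$. That is, for each $s>1$ and each compact set, there is $C$ such that $|\partial^\nu f|\le C^{|\nu|+1}(|\nu|!)^s$ on that set for all $\nu$. This class contains the real-analytic functions, and also smooth cutoffs. Our assumptions are as follows.

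**A1.** Each $G(\cdot,\cdot,\xi)$, and the measurement $m$, belongs to $\mathcal G$.

**A2.** The steps are positive and $t^\alpha\eta_t$ has a finite positive limit, where $\frac12<\alpha<1$.

**A3.** A compact set $K$ contains all iterates of all runs, for all $w$ near $w_0$.

**A4.** At each critical point of $\mathcal L$ in $K$, no Hessian eigenvector with eigenvalue $\le0$ lies in $\ker\Sigma$.

**A5.** The Hessian is invertible at each critical point of $\mathcal L$ in $K$.

Throughout, $W$ is a sufficiently small closed ball centred at $w_0$. Complete proofs are in Appendix A.

**Theorem 1. (Expected derivatives do not explode).** Under A1–A4, for every $k$ there is $C_k$ such that

$$\|F_T\|_{C^k(W)}\le C_kT^k\qquad\text{for all }T\ge1. \tag{3}$$

*Proof sketch.* Propagate the measurement backwards in time. Unstable dynamics raise its frequencies, but only by a bounded factor per unit of $\sum\eta_t$. Before a frequency exceeds $1/\eta_t$, it must therefore cross a band in which even discrete noise damps it. Roughly $\exp(-t^{\alpha})$ of it survives. Earlier steps amplify the derivatives of this remnant by at most $\exp(C_kt^{1-\alpha})$. Damping wins when $\alpha>\frac12$. ■

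Under A5, $\mathcal L$ has finitely many local minima $\theta_1^*,\dots,\theta_J^*$ in $K$. They continue smoothly to minima $\theta_i^*(w)$ of $\mathcal L_w$.

**Theorem 2. (Response of every order).** Assume A1–A5.

1. For each $w\in W$, SGD converges almost surely. Its limit has law
$$\mu_w=\sum_{i=1}^Jp_i(w)\,\delta_{\theta_i^*(w)},\qquad p_i\in C^\infty(W).$$
2. For every $k$, $F_T$ converges in $C^k(W)$ to $F_\infty:=\sum_ip_i\,m(\theta_i^*(\cdot))$. In particular, $\sup_T\|F_T\|_{C^k(W)}<\infty$.

*Proof sketch.* The probability that a run is still undecided at time $T$ decays faster than every power of $T$. Interpolating this with (3) gives convergence of all derivatives. ■

**Assumptions.** A2 allows an arbitrary finite initial phase, including warm-up. A3 bounds the iterates, but asks nothing of their derivatives. Some noise condition is necessary, since full-batch descent started at a saddle can depend discontinuously on $w$. A4 is the Hautus stabilisability test from control theory [19]. It does not require the noise to span the unstable directions, and so it survives overparameterisation.

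**Proposition 1. (The assumptions are generic).** In (2), let $\ell_1,\dots,\ell_N$ and $\Omega_0$ be real-analytic on $\mathbb R^d$, and let $\Omega=\Omega_0+\frac12(\theta-a)^\top\Lambda(\theta-a)$ with $\Lambda\succ0$.

1. If $\Sigma$ is not identically zero, A4 and A5 hold for almost every $(\Lambda,a)$.
2. If $\Sigma$ is invertible somewhere, they hold for every $\Lambda$ and almost every $a$.

For $B<N$, part 1 only asks that two examples have different gradients somewhere. A3 holds for a bounded initialisation if the $\ell_n$ are Lipschitz and $\Omega_0=0$. If the gradients grow polynomially, it holds with $\Omega_0$ a positive multiple of a high even power of $|\theta|$ and $\sup_t\eta_t$ small enough, because a large ball is then invariant. Theorem 2 thus applies to suitably regularised tanh and GeLU networks of any width and depth.

**Theorem 3. (The exponent $\frac12$ is sharp).** For every $\alpha\in(0,\frac12)$ there is an instance of (2) that satisfies A1 and A3–A5, has $t^\alpha\eta_t\to\frac12$, and has the following property. The probability of converging to one of its minima is not $C^{1,\gamma}$ on any neighbourhood of $w_0$, for any $\gamma>0$.

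*Proof sketch.* At a quadratic saddle, the outcome is decided by a series $\sum_t\pm a_t$. Changing the steps by a factor $1+o(1)$ places the $a_t$ on nested triadic grids. The Fourier transform of the series then decays more slowly than any power. ■

## 4 What do influence functions miss?

We now take (2) with $w=\mathbf 1-\varepsilon e_1$, and assume A1–A5.

### 4.1 Perspective 1: the masses of the minima

**Corollary 1. (Exact first-order influence).**

1. *Mean influence.* We have
$$\lim_{T\to\infty}F_T'=F_\infty'=\underbrace{\frac1N\sum_ip_i(0)\,\nabla m(\theta_i^*)\cdot r_{\mathrm{IF}}(\theta_i^*)}_{I_{\mathrm{IF}}}+\underbrace{\sum_ip_i'\,m(\theta_i^*)}_{I_{\mathrm{sw}}}. \tag{4}$$
2. *Sampling.* Let $\nu_\varepsilon$ be the law of $\theta+\frac\varepsilon Nr_{\mathrm{IF}}(\theta)$ for $\theta\sim\mu_0$. Then
$$\mathcal W_1(\mu_\varepsilon,\nu_\varepsilon)=|\varepsilon|\sup_{\operatorname{Lip}f\le1}\sum_ip_i'f(\theta_i^*)+O(\varepsilon^2).$$
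So IFs sample the retrained law to first order if and only if every $p_i'$ vanishes.
3. *Wasserstein influence.* Let $y_1<\dots<y_A$ be the atoms of $m_\#\mu_0$, and let $P_a=\sum_{i:\,m(\theta_i^*)\le y_a}p_i$. Then
$$\mathcal W_2^2(m_\#\mu_0,m_\#\mu_\varepsilon)=|\varepsilon|\sum_{a<A}|P_a'|\,(y_{a+1}-y_a)^2+O(\varepsilon^2).$$

**Commentary on Corollary 1.** If some $P_a'\neq0$, Wasserstein influence has order $|\varepsilon|^{1/2}$ and its leading term contains no IF. Its IF-based estimate is only $O(|\varepsilon|)$.

There is also a positive consequence. We have $\sum_ip_i'=0$, and $p_i'=0$ whenever $p_i(0)=0$. Cauchy–Schwarz therefore gives

$$I_{\mathrm{sw}}^2\le\operatorname{Var}_{\mu_0}(m)\sum_{i:\,p_i(0)>0}\frac{(p_i')^2}{p_i(0)}.$$

If a measurement agrees across seeds, IFs predict its mean with error $O(\varepsilon^2)$, however many minima there are.

**Example 1. (The wrong sign).** Appendix A.3 gives a double well with two training examples for which $0<I_{\mathrm{IF}}<0.08$ and $I_{\mathrm{sw}}<-0.49$. With smaller steps and a suitable initialisation, $|I_{\mathrm{sw}}|$ is arbitrarily large and $I_{\mathrm{IF}}$ is unchanged.

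### 4.2 Perspective 2: the runs that unrolling never sees

**Theorem 4. (Unrolling versus retraining).** There is $c>0$ such that the following hold with $H_T:=\exp(cT^{1-\alpha}/\log T)$.

1. Although $\mathbb E\,U_T\to I_{\mathrm{IF}}+I_{\mathrm{sw}}$, the average of $M_T$ independent copies of $U_T$ converges in probability to $I_{\mathrm{IF}}$ whenever $M_T\to\infty$ and $M_T\le H_T$.
2. If $I_{\mathrm{sw}}\ne0$, then $\operatorname{Var}U_T\ge H_T$ for all large $T$.
3. For every $\gamma>0$, a finite-difference estimator using $O(M)$ retraining runs estimates $F_T'$ with root-mean-square error at most $C_\gamma M^{-1/2+\gamma}$, uniformly in $T$.

**Key takeaways from Section 4.** The almost-sure theorem of [1] describes typical runs, and our results agree with it. It does not determine the response of the law. IFs move each atom of $\mu_0$ correctly, but leave its mass unchanged. The change in mass is of the same order, and unrolling records it only on exceedingly rare runs.

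## 5 Conclusion

Minibatch noise with decaying steps makes the outcome of non-convex training smooth in distribution. Distributional influence therefore has an expansion to every order, with first term (4).

The results have limits. They are local in $w$, and the constants depend on the problem, including $d$ and $N$. Complete removal of an example is covered by integrating (4), if the assumptions hold for all $\varepsilon\in[0,1]$. Theorem 2 needs isolated minima, whereas [1] allows flat directions. We do not treat momentum or the endpoints $\alpha\in\{\frac12,1\}$. The loss in Theorem 3 lies in $\mathcal G$ but is not globally analytic.

# A Proofs

**Conventions.** Constants $c,C,C_k$ and $o(1)$ terms are uniform in $w\in W$, the starting point and the batch sequence. We shrink $W$ finitely many times. We use three standard facts.

- **F1.** $\mathcal G$ is an algebra containing cutoff functions, by the Denjoy–Carleman theorem [20, Chapter 1]. A periodic $g\in\mathcal G$ satisfies $|\hat g(q)|\le C_\gamma e^{-|q|^\gamma}$ for every $\gamma<1$.
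- **F2.** On products of tori and closed balls, $\|g\|_{C^k}\le C_k\|g\|_{C^0}^{1/2}\|g\|_{C^{2k}}^{1/2}$ (Landau–Kolmogorov).
- **F3.** A trigonometric polynomial $u$ with frequencies $|q|\le R$ satisfies $\|\partial^\nu u\|_\infty\le R^{|\nu|}\|u\|_\infty$ (Bernstein).

**Blocks.** Lemma A.1 will fix an integer $\tau$. Let $t_j$ be the first time with $\sum_{t<t_j}\eta_t\ge j\tau$. Block $j$ consists of the steps $t_j\le t<t_{j+1}$. Put $h_j=\eta_{t_j}$ and $\beta=\alpha/(1-\alpha)$. Then

$$t_j\asymp j^{1/(1-\alpha)},\qquad h_j\asymp j^{-\beta},\qquad h_{j+1}/h_j\to1.$$

The steps in block $j$ are $(1+o(1))h_j$, and their sum tends to $\tau$. Let $X_j(x,w)$ be the random map performed by this block. On compact sets, the discrete Gronwall inequality bounds its derivatives of each order, uniformly in $j$. The same holds for parts of blocks. For a time $T$, define $n=n(T)$ by $t_n\le T<t_{n+1}$, so that $n\asymp T^{1-\alpha}$.

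## A.1 Proof of Theorem 1: Expected derivatives do not explode

**Reduction to a torus.** The critical points that violate the condition in A4 form a closed set disjoint from $K$. Choose a compact neighbourhood $K_1$ of $K$ that avoids this set. Take compactly supported $\chi_1,\chi_2\in\mathcal G$, with $\chi_1=1$ on $K$, $\operatorname{supp}\chi_1\subset K_1$, and $\chi_2=1$ near $K_1$. Replace $m$ by $\chi_2m$, and $G$ by

$$\chi_2G+(1-\chi_1)\zeta,$$

where $\zeta$ is fresh independent noise, uniform on the $2d$ signed coordinate vectors. By A3, this does not change $F_T$.

The new functions are constant outside a large cube, so we regard them as functions on a flat torus $\mathbb T$. Its Fourier modes are $e_q(x)=e^{iq\cdot x}$. In this subsection, $b$ and $\Sigma$ denote the mean and covariance of the new $G$. Near $K_1$, we have $b=\nabla\mathcal L_w$ and $\Sigma$ dominates the original covariance. Off $K_1$, we have $\Sigma\succ0$.

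Let $\Phi_s$ be the flow of $\dot x=-b(x)$. Given $x$ and $u$, let $v$ solve $\dot v=Db(\Phi_sx)^\top v$ with $v(\tau)=u$. Then $v(0)=D\Phi_\tau(x)^\top u$. Define the symmetric matrix $\Gamma(x)$ by

$$u^\top\Gamma(x)u=\int_0^\tau v(s)^\top\Sigma(\Phi_sx)\,v(s)\,ds.$$

**Lemma A.1. (Every frequency shrinks or meets noise).** There are an integer $\tau$ and $c>0$ such that, for all $x\in\mathbb T$, $w\in W$, $|u|\le1$ and $|u'|\ge\frac34$,

$$|D\Phi_\tau(x)^\top u-u'|^2+\tfrac12u^\top\Gamma(x)u\ge c.$$

*Proof.* Call a solution $v$ *silent* if $\Sigma(\Phi_sx)v(s)\equiv0$. By compactness and continuity, it suffices to show at $w=w_0$ that every nonzero silent solution on $[0,\tau]$ has $|v(0)|\le\frac12|v(\tau)|$. Such a solution never vanishes, so its orbit $\Phi_sx$ stays in $K_1$.

Suppose first that $x\in K_1$ is critical, with Hessian $H$. Then $v(s)=\sum_\lambda e^{\lambda s}v_\lambda$, where $v_\lambda$ lies in the $\lambda$-eigenspace of $H$. Distinct exponentials are linearly independent, so silence on $[0,1]$ forces $\Sigma v_\lambda=0$ for each $\lambda$. By the choice of $K_1$, $v_\lambda=0$ for $\lambda\le0$. Hence $|v(0)|<|v(1)|$.

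Limits of silent solutions are silent. By compactness, there are therefore $\vartheta<1$ and an open neighbourhood $U$ of the critical set in $K_1$ such that $|v(0)|\le\vartheta|v(1)|$ for all solutions silent on $[0,1]$ with $x\in U$.

Along a unit-time orbit in $K_1$ that starts outside $U$, the loss falls by at least a fixed amount. So $\Phi_ix\notin U$ for at most $n_0$ integers $i\in[0,\tau)$, with $n_0$ independent of $\tau$. Thus $|v(0)|\le\vartheta^{\tau-n_0}e^{Cn_0}|v(\tau)|$. Take $\tau$ large. ■

**Analytic approximation.** Since $\beta>1$, we can fix $\delta>0$ with

$$\beta':=\beta(1-6\delta)>1.$$

In block $j$, set $h=h_{j+1}$, $\rho=h^\delta$ and $\kappa=\rho^3$. Write $D(r)=\{z\in\mathbb C^d:|\operatorname{Im}z|<r\}$.

Let $\tilde G$ be the Fourier series of $G$ in $x$, truncated to $|q|\le h^{-2}$. By F1, $|G-\tilde G|\le Ce^{-1/h}$ on $\mathbb T$. The retained frequencies satisfy $\rho|q|\le|q|^{1-\delta/2}$. So F1 also bounds each derivative of $\tilde G$ on $D(\rho)$, uniformly in $h$. Let $\tilde X$ be the block map driven by $\tilde G$, lifted to $\mathbb C^d$, and let $\bar X=\mathbb E\tilde X$. At real points, Gronwall's inequality gives

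$$|X_j-\tilde X|\le Ce^{-1/h}. \tag{5}$$

**Lemma A.2. (Complex cumulant expansion).** Let $j$ be large and let $e$ be a real unit vector. There is a holomorphic function $Q$ on $D(c\rho)\times\{|s|<\rho^2\}$, with $|Q|\le C$, such that

$$\mathbb E\exp\big(s\,e\cdot\tilde X(z)/h\big)=\exp\Big(\big[s\,e\cdot\bar X(z)+s^2Q(z,s)\big]/h\Big). \tag{6}$$

Uniformly in real $x$ and in $e$, we have $D\bar X(x)=D\Phi_\tau(x)+o(1)$ and $Q(x,0)=\frac12e^\top\Gamma(x)e+o(1)$.

*Proof.* Number the steps of the block $0,\dots,M-1$, so that $M=O(1/h)$. Let $\varphi_t(z)=z-\eta_t\tilde G(z,\xi_t)$ and $\varphi_{t,l}=\varphi_{l-1}\circ\dots\circ\varphi_t$, with $\varphi_{t,t}$ the identity. Since $\tilde G$ is real at real points, $\varphi_t$ maps $D(r)$ into $D((1+C_0h)r)$ for $r\le\rho$. Put

$$\rho_t=\rho\,[(1+h)(1+C_0h)]^{t-M}\ge c\rho.$$

The maps $\varphi_{t,M}$ have bounded derivatives on $D(\rho_t)$. Let $C_1\ge1$ bound their Jacobians.

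By backward induction, we construct holomorphic functions $\psi_t$ on $D(\rho_t)$ with

$$e^{\psi_t/h}=\mathbb E\,e^{s\,e\cdot\varphi_{t,M}/h},\qquad|\nabla\psi_t|\le2C_1|s|.$$

Start from $\psi_M(z)=s\,e\cdot z$. Suppose $\psi_{t+1},\dots,\psi_M$ are constructed, and let $z\in D((1+h)\rho_t)$. The possible values of $\varphi_t(z)$ lie within $Ch$ of each other, in the convex set $D(\rho_{t+1})$. Hence

$$Y=\big[\psi_{t+1}(\varphi_t(z))-\mathbb E\,\psi_{t+1}(\varphi_t(z))\big]/h$$

is centred and satisfies $|Y|\le C|s|$. So $\mathbb Ee^Y=1+O(|s|^2)$. Using the principal logarithm, define $g_t(z)=h\log\mathbb Ee^Y$. This function is holomorphic in $(z,s)$, and $|g_t|\le Ch|s|^2$ on $D((1+h)\rho_t)$.

Set $\psi_t=\mathbb E\,\psi_{t+1}\circ\varphi_t+g_t$. It has the required exponential, and iterating the definition gives

$$\psi_t=s\,e\cdot\mathbb E\,\varphi_{t,M}+\sum_{l=t}^{M-1}\mathbb E\,g_l\circ\varphi_{t,l}. \tag{7}$$

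The map $\varphi_{t,l}$ sends $D((1+h)^{l-t+1}\rho_t)$ into $D((1+h)\rho_l)$. The $l$-th summand is therefore bounded by $Ch|s|^2$ within distance $(l-t+1)h\rho_t$ of $D(\rho_t)$. Cauchy's estimate yields

$$|\nabla\psi_t|\le C_1|s|+\sum_{l=t}^{M-1}\frac{C|s|^2}{(l-t+1)\rho}\le|s|\big(C_1+C\rho\log(1/h)\big)\le2C_1|s|.$$

This closes the induction. At $t=0$, the sum in (7) is holomorphic and $O(|s|^2)$. Dividing it by $s^2$ defines $Q$ and proves (6). Comparing Taylor coefficients in $s$ gives $Q(x,0)=\operatorname{Var}(e\cdot\tilde X(x))/(2h)$.

By (5), it remains to compute the mean and covariance of $X_j(x)$. Let $x_t$ be the Euler iterates of $\dot x=-b$ with the same steps, and let $\Delta_t=\theta_t-x_t$. The Burkholder and Gronwall inequalities give $\mathbb E|\Delta_t|^4=O(h^2)$. Moreover,

$$\Delta_{t+1}=(\mathrm{Id}-\eta_tDb(x_t))\Delta_t-\eta_t\big(G(x_t,\xi_t)-b(x_t)\big)+O(h|\Delta_t|^2)+Z_t,$$

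where $Z_t$ is a martingale difference of size $O(h|\Delta_t|)$. Over the block, the last two terms contribute $O(h)$ in $L^2$. The remaining linear recursion is centred, and its final covariance divided by $h$ is a Riemann sum converging to $\Gamma(x)$. Hence $\operatorname{Cov}X_j/h\to\Gamma$ and $\bar X\to\Phi_\tau$ uniformly. By F2, $D\bar X\to D\Phi_\tau$. ■

Define the bandwidths $R_j=h_j^{3\delta-1}$ and the operators $P_ju(x,w)=\mathbb E\,u(X_j(x,w),w)$.

**Lemma A.3. (Almost nothing leaves the band).** For large $j$, $|q|\le R_{j+1}$ and $|q'|>R_j$,

$$\big|\widehat{P_je_q}(q')\big|\le C\exp(-cj^{\beta'}).$$

*Proof.* Write $q=\kappa u/h$ and $q'=\kappa u'/h$. Then $|u|\le1$ and $|u'|\ge\frac34$. Note that $\kappa^2/h\asymp j^{\beta'}$. By (5), it suffices to bound the integral over $\mathbb T$ of the periodic holomorphic function

$$f(z)=e^{-iq'\cdot z}\,\mathbb E\,e^{iq\cdot\tilde X(z)}.$$

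For a smooth periodic real vector field $y$ with $|y|<c\rho$, Stokes' theorem gives

$$\int_{\mathbb T}f(x)\,dx=\int_{\mathbb T}f(x+iy(x))\det(\mathrm{Id}+iDy(x))\,dx.$$

If $|u'|\ge C_1+1$, take $y=-\kappa u'/|u'|$. Then $|\operatorname{Im}\tilde X|\le C_1\kappa$ on the contour, so $|f|\le e^{-\kappa^2/h}$ there.

Otherwise, take $y=\kappa v$ with $v(x)=D\Phi_\tau(x)^\top u-u'$. This $v$ is bounded in $C^1$. Apply (6) with $s=i\kappa|u|$ and $u=|u|e$. Since $\kappa=\rho^3$, Cauchy's estimates give $Q(x+iy,s)=Q(x,0)+O(\rho)$. Also $\operatorname{Im}\bar X(x+iy)=\kappa D\bar X(x)v+O(\kappa^2)$. Therefore

$$\begin{aligned}h\log|f(x+iy)|&=-\kappa^2\big[(D\bar X^\top u-u')\cdot v+\tfrac12u^\top\Gamma u+o(1)\big]\\&=-\kappa^2\big[|v|^2+\tfrac12u^\top\Gamma u+o(1)\big].\end{aligned}$$

By Lemma A.1, this is at most $-c\kappa^2$. ■

**Completing the proof.** Let $\mathcal H_j$ be the space of trigonometric polynomials with $|q|\le R_j$, under the supremum norm. Let $\Pi_j$ be the Fourier projection onto it. On $\mathcal H_{j+1}$, split

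$$P_j=A_j+E_j,\qquad A_j=\Pi_jP_j,\qquad E_j=(\mathrm{Id}-\Pi_j)P_j.$$

Let $u\in\mathcal H_{j+1}$ have norm at most one. By F3, $\|P_ju\|_{C^k(\mathbb T\times W)}\le C_kR_{j+1}^k$. Each Fourier coefficient of $E_ju$ thus has two bounds: $CR_{j+1}^de^{-cj^{\beta'}}$ from Lemma A.3, and $C(R_{j+1}/|q'|)^{2d+2}$ from smoothness. Summing their geometric mean over $q'$ gives $\|E_ju\|_\infty\le Ce^{-cj^{\beta'}}$, with a smaller $c$. The norm of $\Pi_j$ on $C^k$ is at most $CR_j^d$, so every $C^k$ norm of $E_ju$ is polynomial in $j$. By F2,

$$\|E_ju\|_{C^k(\mathbb T\times W)}\le C_ke^{-cj^{\beta'}}. \tag{8}$$

Each $P_j$ is a contraction in the supremum norm. Hence, for $j\ge j_0$, the operators $A_j(w):\mathcal H_{j+1}\to\mathcal H_j$ satisfy

$$\|A_j\|\le1+Ce^{-cj^{\beta'}},\qquad\|\partial_w^\nu A_j\|\le C_\nu R_{j+1}^{|\nu|}. \tag{9}$$

We may assume $n\ge j_0$. For the last, incomplete block, let $f_T(x,w)$ be the expectation of $m(\theta_T)$ for a run started at $x$ at time $t_n$. Its $C^k$ norms are bounded. Truncate $G$ and $m$ as above, with $h=h_n$. This shows that $f_T$ is within $Ce^{-1/h}$ of a periodic function that is holomorphic and bounded on $D(c\rho)$. Its coefficients at $|q|>R_n$ are therefore at most $Ce^{-c\rho R_n}+Ce^{-1/h}\le Ce^{-cn^{\beta'}}$. Put $u_n=\Pi_nf_T$. The argument for (8) gives $\|f_T-u_n\|_{C^k}\le C_ke^{-cn^{\beta'}}$.

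Let $u_j=A_j\cdots A_{n-1}u_n$. A $w$-derivative of order $k$ of this product has at most $(n+1)^k$ terms, each with at most $k$ differentiated factors. The bounds on $\|A_j\|$ in (9) have a finite product, and $R_j\le CR_n$ for $j\le n$. So

$$\|\partial_w^\nu u_j\|_\infty\le C_k(nR_n)^k\qquad(|\nu|\le k,\ j_0\le j\le n). \tag{10}$$

Write $P_{<j}=P_0\cdots P_{j-1}$. Telescoping gives

$$P_{<n}f_T=P_{<j_0}u_{j_0}+\sum_{j=j_0}^{n-1}P_{<j}E_ju_{j+1}+P_{<n}(f_T-u_n).$$

By the chain rule, $P_{<j}$ has norm at most $C_k^{\,j}$ on $C^k(\mathbb T\times W)$. Combining this with (8) and (10),

$$\|P_{<n}f_T\|_{C^k}\le C_k(nR_n)^k\Big(1+\sum_{j\ge j_0}C_k^{\,j}e^{-cj^{\beta'}}\Big).$$

The series converges because $\beta'>1$. Finally, $nR_n\le n/h_n\le CT$ and $F_T(w)=\mathbb E\,(P_{<n}f_T)(\theta_0,w)$. This proves (3). ■

## A.2 Proof of Theorem 2: Response of every order

We return to the original recursion on $\mathbb R^d$. The next two lemmas hold for all $\alpha\in(0,1)$.

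Choose $r,\lambda>0$ so that the closed balls $B(\theta_i^*,3r)$ are disjoint and $\nabla^2\mathcal L_w\succeq\lambda\,\mathrm{Id}$ on them. Shrink $W$ so that $|\nabla\mathcal L_w(\theta_i^*)|\le\lambda r/4$. Put $B_i=B(\theta_i^*,r)$. Gradient flow preserves $B_i$ and $B(\theta_i^*,r/2)$. Its time-$\tau$ map is a strict contraction of $B_i$ into a smaller concentric ball.

**Lemma A.4. (Leaving the saddles).** For large $T$, with probability at least $1-C\exp(-cT^{1-\alpha}/\log T)$, some iterate with $T/2\le t\le T$ lies in $\bigcup_iB(\theta_i^*,r/2)$.

*Proof.* Put $h=T^{-\alpha}$, so that $\eta_t\asymp h$ in this window. The expected one-step change of a $C^3$ function $f$ is $\mathcal A_tf+O(h^3\|\nabla^3f\|_\infty)$, where

$$\mathcal A_tf=-\eta_t\nabla\mathcal L_w\cdot\nabla f+\tfrac12\eta_t^2\,\mathbb E\,G^\top\nabla^2f\,G.$$

Consider a critical point in $K$ that is not a minimum. Use coordinates $(\theta_s,\theta_u)$ centred there, along the positive and negative eigenspaces of its Hessian $H$. The stable manifold theorem with parameters [21] provides locally invariant graphs $\theta_u=g(\theta_s,w)$ for gradient flow. Here $g$ is $C^4$, and $g$ and $\partial_{\theta_s}g$ vanish at $(0,w_0)$.

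Let $y=\theta_u-g(\theta_s,w)$. Its derivative along the flow vanishes where $y=0$. It therefore equals $M(\theta,w)y$, with $M$ continuous and equal at the base point to the restriction of $-H$ to the negative eigenspace. On a small neighbourhood, this and A4 give

$$-y\cdot Dy\,\nabla\mathcal L_w\ge c|y|^2,\qquad\mathbb E|Dy\,G|^2\ge c.$$

For a constant $A\ge1$, let $S=Ah+|y|^2$ and $V=\log S$. Then $|V|\le C\log(1/h)$ and $|\nabla^kV|\le Ch^{-k/2}$ for $k=1,2,3$. Moreover,

$$G^\top\nabla^2V\,G=\frac{2|Dy\,G|^2}{S}-\frac{4(y\cdot Dy\,G)^2}{S^2}+O(h^{-1/2}).$$

Using $S\ge Ah$ in the negative term, we obtain, with $c$ and $C$ independent of $A$,

$$\mathcal A_tV\ge\frac{ch|y|^2+ch^2-Ch|y|^2/A}{Ah+|y|^2}-O(h^{3/2}).$$

Fix $A$ large. Then $\mathcal A_tV\ge c'h$ for large $T$.

Let $\chi$ be a nonnegative cutoff supported in this neighbourhood and equal to one on an open ball $O$ around the critical point. The expected change of $\chi V$ is at least $ch$ on $O$, and at least $-Ch\log(1/h)$ everywhere. Make this construction at every non-minimal critical point, in disjoint neighbourhoods, and define

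$$\Psi=C_2\log(1/h)\,\mathcal L_w-\sum\chi V.$$

The expected change of $\mathcal L_w$ is at most $-\eta_t|\nabla\mathcal L_w|^2+Ch^2$. On $K$, outside the balls $O$ and $B(\theta_i^*,r/2)$, we have $|\nabla\mathcal L_w|\ge c$ if $W$ is small. For large $C_2$, the expected change of $\Psi$ is therefore at most $-ch$ throughout $K\setminus\bigcup_iB(\theta_i^*,r/2)$.

The oscillation of $\Psi$ on $K$ is $O(\log T)$. Apply optional stopping and Markov's inequality. Conditionally on the past, any stretch of $Ch^{-1}\log T$ steps in the window hits the target set with probability at least $\frac12$. The window contains at least $cT^{1-\alpha}/\log T$ disjoint stretches. ■

Let $\mathcal N_j$ be the event that

$$\Big|\sum_{t=t_j}^{s-1}\eta_t\big(\mathbf 1\{\xi_t=\xi\}-\mathbb P(\xi_t=\xi)\big)\Big|\le\frac1{\log j}$$

for every batch $\xi$ and every $t_j\le s\le t_{j+1}$. Put $\mathcal E_l=\bigcap_{j\ge l}\mathcal N_j$. These events depend on neither $w$ nor the iterates. Let $X_{l,T}(x,w)$ be the random map from time $t_l$ to time $T$.

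**Lemma A.5. (Staying near a minimum).** There is $\vartheta<1$ such that the following hold for large $l$.

1. On $\mathcal E_l$, for all $T\ge t_l$, the map $X_{l,T}$ sends $B_i\times W$ into $B(\theta_i^*,2r)$. On that domain,
$$\|X_{l,T}\|_{C^k}\le C_k,\qquad\|D_xX_{l,T}\|\le C\vartheta^{n-l},\qquad|X_{l,T}-\theta_i^*(w)|\le C\vartheta^{n-l}+o(1),$$
where $o(1)$ is deterministic and refers to $T\to\infty$.
2. The event $\mathcal C_l=\mathcal E_l\cap\{\theta_{t_l}\in\bigcup_iB_i\}$ satisfies
$$\mathbb P(\mathcal C_l^c)\le Ce^{-cl/\log l}+Ce^{-cl^\beta/\log^2l}. \tag{11}$$

*Proof.* Consider a run that is in $B_i$ at some time in block $j$, stopped if it leaves $B(\theta_i^*,2r)$. Its accumulated noise is

$$\sum_\xi\sum_t\eta_t\big(\mathbf 1\{\xi_t=\xi\}-\mathbb P(\xi_t=\xi)\big)G(\theta_t,w,\xi).$$

Each sequence $G(\theta_t,w,\xi)$ has bounded total variation over the block. On $\mathcal N_j$, summation by parts bounds the noise by $C/\log j$. By Gronwall's inequality, the run stays within $o(1)$ of gradient flow for the rest of the block, and so is never stopped.

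By F2, $X_j$ is also $o(1)$-close to the time-$\tau$ flow in $C^1(B_i\times W)$. For large $j$, it is therefore a $\vartheta$-contraction of $B_i$ into itself that moves $\theta_i^*(w)$ by $o(1)$. This proves all of part 1 except the $C^k$ bound.

For that bound, let $Y_{j+1}=X_j(Y_j,w)$ with $Y_l=x$. Then $\partial^\nu Y_{j+1}$ equals $D_xX_j\,\partial^\nu Y_j$ plus a polynomial, with bounded coefficients, in lower-order derivatives of $Y_j$. Since $\|D_xX_j\|\le\vartheta$, induction on $|\nu|$ gives uniform bounds. The incomplete final block costs a constant.

For part 2, Hoeffding's maximal inequality gives $\mathbb P(\mathcal N_j^c)\le Ce^{-cj^\beta/\log^2j}$. Apply Lemma A.4 with $T=t_l$. Its window lies in blocks of index at least $cl$. On $\mathcal E_{\lfloor cl\rfloor}$, a run that hits $B(\theta_i^*,r/2)$ in this window is in $B_i$ at all subsequent block boundaries. A union bound gives (11). ■

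**Completing the proof.** On $\mathcal C_l$, the run converges to the minimum $\theta_i^*(w)$ for which $\theta_{t_l}\in B_i$. Since $\mathbb P(\mathcal C_l)\to1$, SGD converges almost surely. Write $O(T^{-\infty})$ for a quantity smaller than every power of $1/T$, uniformly on $W$.

Take $\chi_i\in\mathcal G$ equal to one on $B(\theta_i^*,2r)$ and supported in $B(\theta_i^*,3r)$. Let $p_{i,T}(w)=\mathbb E\,\chi_i(\theta_T(w))$. Lemma A.5 with $l=n$ gives $p_{i,T}=p_i+O(T^{-\infty})$. By Theorem 1 and F2,

$$\|p_{i,T+1}-p_{i,T}\|_{C^k(W)}\le C_kT^k\,\|p_{i,T+1}-p_{i,T}\|_\infty^{1/2}=O(T^{-\infty}).$$

These differences are summable, so $p_i\in C^k(W)$ for every $k$. This proves part 1.

For part 2, take $l=\lfloor n/2\rfloor$ and define

$$m_{i,T}(w)=\mathbb E\big[\mathbf 1_{\mathcal E_l}\,m(X_{l,T}(\theta_i^*,w))\big].$$

By Lemma A.5, these functions are bounded in every $C^k$ and converge uniformly to $m(\theta_i^*(w))$. By F2, they converge in every $C^k$.

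On $\mathcal E_l\cap\{\theta_{t_l}\in B_i\}$, we have $|\theta_T-X_{l,T}(\theta_i^*,w)|\le C\vartheta^{n-l}$. The pair $(\mathcal E_l,X_{l,T})$ is independent of $\theta_{t_l}$, and $\mathbb P(\theta_{t_l}\in B_i)=p_i+O(T^{-\infty})$. Hence

$$F_T-\sum_ip_i\,m_{i,T}=O(T^{-\infty}).$$

By Theorem 1, the left side has $C^{2k}$ norm $O(T^{2k})$. By F2, it tends to zero in $C^k$. ■

## A.3 Proof of Theorem 3 and Example 1

**The model.** Let $f$ be the odd function equal to $-\theta$ on $[0,4]$ and to $\theta-8$ on $[4,\infty)$. Let $\nabla\Omega$ be its convolution with an even probability density in $\mathcal G$ supported in $[-1,1]$. Then $\nabla\Omega=-\theta$ on $[-3,3]$, $\nabla\Omega=\theta-8$ on $[5,\infty)$, and $|\nabla^2\Omega|\le1$. The critical points of $\Omega$ are $0$ and $\pm8$.

Take $N=2$, $B=1$, $\ell_1=-\theta$ and $\ell_2=\theta$. Let $\theta_0\in[-1,0]$ be deterministic, and let $|\varepsilon|\le\frac12$ and $\eta_t\le1$. With independent uniform signs $\sigma_t$, the update is

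$$\theta_{t+1}=\theta_t-\eta_t\nabla\Omega(\theta_t)+\eta_t\big[(1-\tfrac\varepsilon2)\sigma_t-\tfrac\varepsilon2\big].$$

Each step map is nondecreasing. Checking endpoints shows that it preserves $[-10,10]$, $[2,\infty)$ and $(-\infty,-2]$. Since $\Sigma=1$, A1 and A3–A5 hold. By Lemma A.5, the run converges almost surely to one of $\pm8-\varepsilon/2$, for any $\alpha\in(0,1)$.

Until the run enters one of the two half-lines, $x_t=(2\theta_t-\varepsilon)/(2-\varepsilon)$ obeys

$$x_{t+1}=(1+\eta_t)x_t+\eta_t\sigma_t.$$

Continued for all time, this linear recursion also preserves both half-lines in $\theta$. Put $\Lambda_t=\prod_{s<t}(1+\eta_s)$. Its solution satisfies

$$x_t/\Lambda_t\to x_0+Z,\qquad Z=\sum_{t\ge0}\frac{\eta_t}{\Lambda_{t+1}}\sigma_t.$$

The coefficients are positive and telescope to $1$. So $Z$ is symmetric, atomless and supported in $[-1,1]$. The sign of $x_0+Z$ decides which half-line is entered. If $F_Z$ is the distribution function of $Z$, the probability of the right-hand minimum is therefore

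$$p_+(\varepsilon)=F_Z\Big(\frac{2\theta_0-\varepsilon}{2-\varepsilon}\Big). \tag{12}$$

The inner function has derivative $(\theta_0-1)/2\le-\frac12$ at $\varepsilon=0$.

**Proof of Example 1.** Assume A2 and take $m=\sin$. Then $I_{\mathrm{IF}}=-\frac12\cos8\in(0,0.08)$ and $I_{\mathrm{sw}}=2p_+'\sin8$. By Theorem 2 and (12), $F_Z$ is smooth on $[-1,0]$. It rises by $\frac12$ there, so its slope is $\frac12$ at some $\theta_0$. For this initialisation, $p_+'\le-\frac14$ and $I_{\mathrm{sw}}<-0.49$.

Also $\operatorname{Var}Z\le\sup_t\eta_t$. By Chebyshev's inequality, some $\theta_0\in[-1,0]$ has slope at least $c(\sup_t\eta_t)^{-1/2}$, which gives the second claim. ■

**Proof of Theorem 3.** Let $\alpha<\frac12$. Start from $\eta_t^\circ=\frac12(t+1)^{-\alpha}$. The corresponding coefficients $a_t^\circ=\eta_t^\circ/\Lambda_{t+1}^\circ$ decrease, and their tails are $b_t^\circ=\sum_{s\ge t}a_s^\circ=1/\Lambda_t^\circ$. Let $u_t$ be the largest integer power of $3$ not exceeding $a_t^\circ/(t+2)$. Define

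$$a_t=u_t\lfloor a_t^\circ/u_t\rfloor,\qquad b_t=\sum_{s\ge t}a_s,\qquad\eta_t=a_t/b_{t+1}.$$

Both $a_t/a_t^\circ$ and $b_t/b_t^\circ$ lie in $[1-\frac1{t+2},1]$. Hence $\eta_t\le1$ and $\eta_t/\eta_t^\circ\to1$. For this schedule $\Lambda_t=b_0/b_t$, so $b_0Z=\sum_ta_t\sigma_t$.

Take $T$ large and $\omega=2\pi/u_T$. Then $\log\omega\asymp T^{1-\alpha}$ and $\omega b_T^\circ=O(T^{1+\alpha})$. With $T'=T+\lceil CT^\alpha\log T\rceil$ and $C$ large, we have $\omega b_{T'}\le1$. Split the product $\mathbb Ee^{i\omega b_0Z}=\prod_t\cos(\omega a_t)$ into three ranges.

- For $t\le T$, $a_t$ is a multiple of $u_T$. The factor equals one.
- For $T<t<T'$, $a_t/u_T$ is an integer divided by the odd number $Q=u_T/u_t\le T^{C'}$. So $\omega a_t$ is at distance at least $\pi/(2Q)$ from the zeros of the cosine. The factor has modulus at least $1/Q$.
- The factors with $t\ge T'$ have product at least $1-\frac12\sum_{t\ge T'}(\omega a_t)^2\ge\frac12$.

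Since $\alpha<1-\alpha$, it follows that

$$|\mathbb Ee^{i\omega b_0Z}|\ge\tfrac12\exp(-C''T^\alpha\log^2T)=\omega^{-o(1)}.$$

Suppose $F_Z$ had a Hölder derivative near every point. By compactness, $Z$ would have a compactly supported $\gamma$-Hölder density for some $\gamma>0$. Its Fourier transform would be $O(\omega^{-\gamma})$, a contradiction. So there is a point near which $F_Z$ is not $C^{1,\gamma}$ for any $\gamma>0$. By symmetry, we can choose it in $[-1,0]$. Take it as $\theta_0$ and apply (12). ■

## A.4 Proof of Proposition 1

Write $\mathcal L^0=\Omega_0+\frac1N\sum_n\ell_n$. A point $\theta$ is critical exactly when $a=\psi(\theta):=\theta+\Lambda^{-1}\nabla\mathcal L^0(\theta)$. The Hessian is $H=\nabla^2\mathcal L^0(\theta)+\Lambda$. The covariance $\Sigma$ is analytic and does not depend on $(\Lambda,a)$.

For part 1, call $(\theta,\Lambda)$ *bad* if $H$ is singular or has an eigenvector in $\ker\Sigma(\theta)$. For almost every $\theta$, there is a nonzero vector $b$ in the range of $\Sigma(\theta)$. An eigenvector in the kernel is orthogonal to every $H^kb$. So a bad pair satisfies

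$$\det H\cdot\det[b,Hb,\dots,H^{d-1}b]=0.$$

This polynomial in the symmetric matrix $H$ is nonzero: take distinct nonzero eigenvalues, and an eigenbasis with no vector orthogonal to $b$. By Fubini's theorem, for almost every $\Lambda$ the bad $\theta$ form a null set. Its image under the $C^1$ map $\psi$ is null. For $a$ outside that image, no critical point is bad.

For part 2, the set $\{\det\Sigma=0\}$ is null, and so is its image under $\psi$. By Sard's theorem, the critical values of $\psi$ are also null. Since $D\psi=\Lambda^{-1}H$, any $a$ outside these two sets works. ■

## A.5 Proofs of Corollary 1 and Theorem 4

**Proof of Corollary 1.** Part 1 is Theorem 2 and the product rule.

For part 2, Taylor expansion of $p_i$ and $\theta_i^*$ gives

$$\int f\,d(\mu_\varepsilon-\nu_\varepsilon)=\varepsilon\sum_ip_i'f(\theta_i^*)+O(\varepsilon^2),$$

uniformly over $1$-Lipschitz $f$. Apply Kantorovich duality.

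For part 3, the minima with $p_i(0)=0$ have mass $O(\varepsilon^2)$, because $p_i\ge0$ on both sides of zero. Compare the quantile functions of the two laws, ignoring a set of measure $O(\varepsilon^2)$. Between $P_a(0)$ and $P_a(\varepsilon)$, they differ in modulus by $y_{a+1}-y_a+O(\varepsilon)$. Elsewhere they differ by $O(\varepsilon)$. Integrating the squared difference gives the formula. ■

**Proof of Theorem 4.** Take $l=\lfloor c_0n\rfloor$, with $c_0>0$ small. On $\mathcal C_l\cap\{\theta_{t_l}\in B_i\}$, the chain rule gives

$$\theta_T'=D_xX_{l,T}\,\theta_{t_l}'+\partial_\varepsilon X_{l,T}.$$

The first term is at most $C\vartheta^{n-l}C^l$, which tends to zero if $c_0$ is small enough. By Lemma A.5 and F2, the second tends uniformly to $r_{\mathrm{IF}}(\theta_i^*)/N$. So, uniformly on $\mathcal C_l$,

$$U_T=\tfrac1N\nabla m(\theta_\infty)\cdot r_{\mathrm{IF}}(\theta_\infty)+o(1). \tag{13}$$

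The main term is bounded and has mean $I_{\mathrm{IF}}$. Since $\beta>1$, (11) lets us choose the constant in $H_T$ so that $\mathbb P(\mathcal C_l^c)\le H_T^{-2}$ for large $T$.

For part 1, all $M_T$ runs satisfy (13) with probability at least $1-1/H_T$. Apply the weak law of large numbers to the main terms. The limit of $\mathbb E\,U_T=F_T'$ is given by (4).

For part 2, (4) and (13) imply $\mathbb E[U_T\mathbf 1_{\mathcal C_l^c}]\to I_{\mathrm{sw}}$. By Cauchy–Schwarz, $\mathbb E\,U_T^2\ge(I_{\mathrm{sw}}^2-o(1))H_T^2$, while $\mathbb E\,U_T$ stays bounded.

For part 3, estimate $F_T$ at $\varepsilon=0,s,\dots,ks$, using $M$ runs at each point. Differentiate the interpolating polynomial at zero. Theorem 2 bounds $\|F_T\|_{C^{k+1}}$ uniformly in $T$, so the bias is at most $C_ks^k$. The standard deviation is at most $C_k/(s\sqrt M)$. Taking $s$ to be a small multiple of $M^{-1/(2k+2)}$ gives error $C_kM^{-k/(2k+2)}$. Choose $k$ large. ■

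# B Related Work

**Data attribution.** The distributional problem, including Wasserstein influence, is due to Mlodozeniec et al. [1]. Bae et al. [6] separate several sources of IF error empirically, among them the gap between warm starts and retraining from scratch. Iutzeler, Pauwels and Vaiter [7] prove that derivatives of SGD converge in mean square for strongly convex losses. Theorem 4 shows that this fails whenever $I_{\mathrm{sw}}\neq0$. Gunn [8] predicts fixed-seed retraining to high accuracy, assuming rapid decay of the Taylor coefficients of a run. We bound derivatives of the expectation, with no assumption on those of a run.

**Exploding gradients.** That pathwise gradients can explode while an averaged objective stays regular was observed by Parmas et al. [9] and Metz et al. [10]. Suh et al. [11] describe the resulting empirical bias of unbiased estimators and its link to large variance. Theorem 4 establishes this phenomenon for SGD under its own batch noise.

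**Random series.** The closest mathematical precedent is due to Reich [16]. For positive, nonincreasing, square-summable $a_n$, he shows that $\sum\pm a_n$ has a $C^\infty$ density if $a_n^2\log a_n/\sum_{k>n}a_k^2\to0$. For the linear saddle of Appendix A.3 with pure power steps, this condition is exactly $\alpha>\frac12$. Theorems 1 and 2 treat nonlinear dynamics in any dimension, with degenerate and state-dependent noise, where the Fourier transform is no longer a product. The use of arithmetic resonance in Theorem 3 goes back to Erdős [22].

**Techniques.** Escaping saddles by tracking the distance to the stable manifold follows Pemantle [17] and Brandière and Duflo [18]. Following frequencies along the cotangent flow is standard in the microlocal study of transfer operators [23]. Truncating to a growing bandwidth and summing the errors is a device familiar from Nash–Moser iteration. Expanding a logarithm inside a zero-free region, as in Lemma A.2, is familiar from the study of partition functions [24].
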